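# When Is the Fine-Tuning Kernel of Adam Positive Semidefinite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning with Adam can be modeled by a kernel that pairs one gradient with the sign of another (Malladi et al., 2023). Unlike the neural tangent kernel, it is not a Gram matrix, so following it need not reduce the loss. We ask which activation functions make it positive semidefinite, and we answer this for wide two-layer networks on token sequences. We first show that when tokens are rare, a soft-sign version of the kernel describes Adam with momentum and minibatches, well beyond its first steps. We then prove that this kernel is positive semidefinite for every Gaussian pre-activation law if and only if the activation is piecewise linear, with either two slopes that do not have opposite signs or all slopes in $\{-g,0,g\}$. ReLU and leaky ReLU pass, while GELU, SiLU, softplus and tanh fail. Every failing activation has a task on which Adam exhibits kernel behavior and misclassifies *every* training input. For GELU the task can be linearly separable and already solved by the initial model.

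## 1 Introduction

Kernel descriptions of training are useful largely because they come with a guarantee of progress. The neural tangent kernel (NTK) of Jacot et al. (2018) is a Gram matrix, so kernel gradient flow never increases the loss. Language models, however, are fine-tuned with Adam. Does kernel behavior still guarantee progress? Does the answer depend on the architecture?

Malladi et al. (2023) approximated the early steps of Adam by sign gradient descent (SignGD) and showed that the corresponding kernel is
$$\mathcal K^{\text{(A-SignGD)}}(\xi,\xi')=\langle \nabla f(\xi;\theta_0),\ \operatorname{sign}\nabla f(\xi';\theta_0)\rangle .$$
Their formal results smooth the sign and take the activation to be tanh or a smoothed ReLU. They do not address the signs of the kernel's eigenvalues. We find that those signs depend on the activation, and that smoothing a ReLU by any amount changes the answer. The paper makes three contributions.

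1. **We derive a kernel for Adam itself on rare tokens.** It holds at any fixed batch size and over a number of steps inversely proportional to the learning rate. It becomes a multiple of $\mathcal K^{\text{(A-SignGD)}}$ as the stability constant vanishes (Section 4).
2. **We classify the activations for which this kernel is always positive semidefinite.** The class does not depend on Adam's hyperparameters and contains no continuously differentiable activation. Outside it, Adam can learn the negation of the labels (Section 5).
3. **We give two explicit failures for GELU.** One is a majority vote of token polarities under a negative bias. The other is a six-token parity at zero bias (Section 6).

## 2 Related Work

**Infinite-width kernels.** The NTK is strictly positive definite under mild conditions (Du et al., 2019). We use the Hermite expansion of neural kernels (Daniely et al., 2016) and the finite-difference formula for their eigenvalues on product spaces (Yang and Salman, 2019). Yang and Littwin (2023) derive infinite-width limits for general entrywise optimizers over a fixed number of steps, obtaining a nonlinear operator in place of a kernel. Eilers et al. (2024) study a related mismatched kernel for surrogate gradients. We know of no earlier characterization of the activations for which Adam's kernel is positive.

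**Failures of adaptive and sign methods.** Signed-regressor filters can be unstable (Sethares et al., 1988). Reddi et al. (2018) and Karimireddy et al. (2019) construct convex objectives on which Adam and SignSGD fail. Zhang et al. (2022) recover convergence to a neighborhood of critical points when $\beta_2$ is chosen large enough for the problem. Baek et al. (2025) show that per-sample Adam has a data-dependent implicit bias. Our result is a necessary and sufficient condition on the network, with uniform inputs and Gaussian first-layer weights.

**Rare tokens.** Kunstner et al. (2024) connect Adam's advantage to rare classes. Kar (2026) shows that adaptive optimizers bias the output probabilities of rare tokens. The ratio between a token's rate of occurrence and $1-\beta_2$ governs that effect, and it also controls our approximation error.

**Zero crossings.** Allen and Kon (2014) proved Marr's conjecture in one dimension: the zero crossings of its Gaussian-smoothed second derivative determine an exponentially decaying function up to scale. Our Lemma B.2 is a variant for measures, and its proof follows their moment-expansion method.

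## 3 Preliminaries

### 3.1 Network and Tasks

An input $\xi\in[M]^d$ is a sequence of $d$ tokens from a vocabulary of even size $M$. The training set is all of $[M]^d$, sampled uniformly with replacement, with labels $y(\xi)\in\{\pm1\}$. A *polarity* $s:[M]\to\{\pm1\}$ assigns each sign to half of the tokens. The $k$-token parity is $y_k(\xi)=\prod_{i\le k}s(\xi_i)$.

A neuron has a readout weight $a$ and embeddings $w_{i,x}$ for $i\in[d]$, $x\in[M]$. Its pre-activation is $u(\xi)=b+\sum_i w_{i,\xi_i}$, where the bias $b$ is fixed. Initially $a$ is uniform on $\{\pm1\}$ and $w_{i,x}\sim\mathcal N(0,\sigma^2/d)$, all independently, so $u(\xi)\sim\mathcal N(b,\sigma^2)$. The network has $n$ independent neurons:
$$f(\xi;\theta)=f_0(\xi)+\frac1{\sqrt n}\sum_{j=1}^n\big[a_j\phi(u_j(\xi))-a_j^0\phi(u_j^0(\xi))\big].$$
The superscript $0$ marks initial values. The fixed function $f_0$ stands for the output of the pre-trained model.

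**Assumption 3.1.** The activation $\phi$ is Lipschitz and not affine. Its derivative has a right-continuous version $\phi'$ of bounded variation, and $\int e^{\delta|u|}\,|d\phi'|(u)<\infty$ for some $\delta>0$. We write $L=\sup|\phi'|$.

This covers ReLU, leaky ReLU, hard tanh, ELU, GELU, SiLU, softplus and tanh.

### 3.2 Adam

We train with the logistic loss and batch size $B$. The output derivative at $\xi$ is $-y(\xi)c_f(\xi)$, where $c_f=1/(1+e^{yf})$.

The optimizer is standard bias-corrected Adam (Kingma and Ba, 2015) with stability constant $\epsilon/\sqrt n$, where $\epsilon>0$. This matches the $n^{-1/2}$ scale of the gradients. The learning rate is $\eta/\sqrt n$ for the embeddings and $r\eta/\sqrt n$ for the readout, so $r=0$ freezes the readout. We write $f_t$ for the network after $t$ steps.

Put $\tau=\sqrt{\beta_2}$ and assume $0\le\beta_1<\tau<1$, as holds for the default $(0.9,0.999)$. Define
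$$\mu_l=(1-\beta_1)\beta_1^l,\qquad \nu_l=\sqrt{1-\beta_2}\,\tau^l,\qquad C_\beta=\sum_{l\ge0}\mu_l/\nu_l<\infty .$$
We also allow $\beta_1=\beta_2=0$, which is smoothed SignGD. In that case only the terms with $l=0$ are kept.

**Definition 3.2 (Learning and Anti-Learning).** Adam *learns* $y$ at time $S>0$ if, with probability tending to one as $n\to\infty$ and $\eta\to0$, every margin $y(\xi)f_{\lfloor S/\eta\rfloor}(\xi)$ is positive. It *anti-learns* $y$ if the same holds with every margin negative.

### 3.3 Kernels

Let $G(\xi)$ be the gradient of $a\phi(u(\xi))$ at initialization. Its coordinates are $G_{i,x}=a\phi'(u(\xi))\mathbf 1\{\xi_i=x\}$ and $G_a=\phi(u(\xi))$.

**Definition 3.3 ($\Psi$-Kernel).** For an odd function $\Psi$,
$$\mathcal K_\Psi(\xi,\xi')=\sum_{i,x}\mathbb E\big[G_{i,x}(\xi)\,\Psi(G_{i,x}(\xi'))\big].$$

Taking $\Psi$ to be the identity gives the infinite-width NTK of the embeddings. Taking $\Psi=\operatorname{sign}$ gives the limit of $n^{-1/2}\mathcal K^{\text{(A-SignGD)}}$ for the same parameters.

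Suppose $\xi$ and $\xi'$ agree in $N$ positions. Their pre-activations then have correlation $N/d$, and Mehler's formula gives
$$\mathcal K_\Psi(\xi,\xi')=N\,J_\Psi(N/d),\qquad J_\Psi(\rho)=\sum_{q\ge0}\alpha_q\rho^q,\qquad \alpha_q=\frac{P_qQ_q}{q!}. \tag{1}$$
Here, for a standard Gaussian $Z$ and the monic Hermite polynomials $\mathrm{He}_q$,
$$P_q=\mathbb E[\phi'(b+\sigma Z)\mathrm{He}_q(Z)],\qquad Q_q=\mathbb E[\Psi(\phi'(b+\sigma Z))\mathrm{He}_q(Z)].$$
Cauchy–Schwarz gives $\sum|\alpha_q|<\infty$. By (1), the kernel is symmetric at infinite width.

## 4 A Kernel for Adam on Rare Tokens

The embedding of a rare token receives isolated gradients. What matters is the total distance that Adam moves it in response to one of them.

**Definition 4.1 (Impulse Response).** Let
$$\psi_l(g)=\frac{\mu_lg}{\nu_l|g|+\epsilon},\qquad \psi=\sum_{l\ge0}\psi_l,\qquad \Psi_c(g)=\psi(cg/B)\quad(0<c\le1).$$

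Each $\Psi_c$ is odd, Lipschitz, strictly increasing, and strictly concave on $[0,\infty)$. We call any function with these four properties a *soft sign*. As $\epsilon\to0$, $\Psi_c$ tends to $C_\beta\operatorname{sign}$.

**Theorem 4.2 (Informal version of Theorems A.2 and A.3).** *Let $r=0$ and $M\gg B\log(2+L/\epsilon)/(1-\beta_2)$. For $O(1/\eta)$ steps, a wide network exhibits kernel behavior, and on average over steps*
$$f_t(\xi)-f_{t-1}(\xi)\approx\eta B\,\mathbb E_{\xi'}\big[y(\xi')\,\mathcal K_{\Psi_{c(\xi')}}(\xi,\xi')\big],\qquad c=c_{f_{t-1}}.$$

*Proof sketch.* Adam's updates are bounded, so each parameter moves by $O(n^{-1/2})$ and the features stay fixed. Most occurrences of a token have no other occurrence within the optimizer's memory. Each of these displaces the embedding by approximately $\psi$ of its gradient. ∎

## 5 Theory: Smooth Activations Make the Kernel Indefinite

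The NTK has coefficients $P_q^2/q!$. The symmetric sign kernel that Malladi et al. use as a surrogate has coefficients $Q_q^2/q!$, with $\Psi=\operatorname{sign}$. Both are nonnegative. The kernel that governs training has coefficients $P_qQ_q/q!$, so its positivity requires two different functions to have Hermite coefficients of matching signs.

**Definition 5.1 (Safe Activation).** An activation is *safe* if $\phi'$ takes exactly two values $g_1,g_2$ with $g_1g_2\ge0$, or if all its values lie in $\{-g,0,g\}$ for some $g>0$.

ReLU, leaky ReLU, hard tanh and the absolute value are safe. No continuously differentiable activation is safe.

**Theorem 5.2 (Informal version of Theorems B.3 and B.4).** *Fix any soft sign $\Psi$. The kernel $\mathcal K_\Psi$ is positive semidefinite for all $b,\sigma,d,M$ if and only if $\phi$ is safe. Moreover, start from $f_0=0$ with a large vocabulary.*

- *If $\phi$ is safe, Adam with a frozen readout learns every parity.*
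- *If $\phi$ is not safe, then for some $b$ and $\sigma$, Adam anti-learns a parity on long sequences, whether or not the readout is trained.*

*Proof sketch.* As functions of $b$, the coefficients $P_q$ and $Q_q$ are proportional to the $q$th derivatives of Gaussian smoothings of $\phi'$ and $\Psi\circ\phi'$. Positivity forces the second to vanish wherever the first changes sign, at every smoothing scale. These zero crossings force $\Psi\circ\phi'$ to be an affine function of $\phi'$. A line meets the graph of a soft sign in very few points, so $\phi$ has very few slopes. ∎

**Remark 5.3.** The smoothed sign $g/(|g|+\epsilon)$ of Malladi et al. is a soft sign, and both activations allowed by their formal assumptions are unsafe. This is consistent with their theorems, which assert kernel behavior but no decrease of the loss.

**Remark 5.4.** Ridgeless kernel regression gives the same predictor for $\mathcal K$ and $-\mathcal K$. The accuracy of such a solver therefore cannot certify that training moves in the right direction.

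## 6 Anti-Learning in GELU Networks

Theorem 5.2 does not identify the bad parameters. For GELU, $\phi(u)=u\Phi(u)$ with $\Phi$ the Gaussian distribution function, they can be quite ordinary.

**Theorem 6.1 (Informal version of Theorem C.2).** *Take GELU with $\sigma=1$, a frozen readout, small $\epsilon$ and a large vocabulary. In each case below, Adam decreases every margin at a rate bounded away from zero.*

1. *$b=-1$, $d\ge32$, and $y$ is the majority polarity of an odd number of positions.*
2. *$b=0$, $d\ge6$, and $y$ is the six-token parity.*

*This holds even if $f_0=\gamma y$, so that the initial model is correct with any prescribed margin $\gamma$.*

*Proof sketch.* At $b=-1$ the mean slope of a neuron is about $0.13$, yet about 60% of neurons lie where GELU has a small negative slope. Adam's normalization lets this majority choose the direction of the update, while the mean slope determines its effect on other inputs. Hence $P_0Q_0<0$. At $b=0$ the first negative coefficient is $\alpha_5$, which governs six-token interactions. ∎

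**Remark 6.2.** The SignGD kernel itself fails without a large vocabulary. Under the logistic loss, its dynamics are $f_t-f_{t-1}=\eta\,y(\xi_t)\mathcal K_{\operatorname{sign}}(\cdot,\xi_t)$. Take $b=0$, $\sigma=1$, $d=6$, $M=2$ and $y=y_6$. By Lemmas B.1 and C.1, every pass through the 64 inputs lowers all 64 margins by the same amount.

## 7 Conclusion

Under Adam, kernel behavior alone does not imply learning. For two-layer networks on rare tokens, the kernel is positive for all Gaussian pre-activation laws exactly when the activation belongs to a small piecewise linear family.

The analysis has several limitations. Pre-training is represented only by $f_0$, $b$ and $\sigma$, and tokens are uniformly distributed. Our vocabulary thresholds are large and unoptimized. An unsafe activation can still be positive at a particular $(b,\sigma)$, and feature learning on longer time scales may undo the failure. We report no experiments and make no claim about Transformers. A natural next step is to determine whether other layers compensate for an indefinite contribution from a GELU layer.

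## A Adam Dynamics

### A.1 Preliminaries

For a bounded sequence $g=(g_0,g_1,\dots)$ indexed by lag, define
$$U[g]=\frac{\sum_l\mu_lg_l}{V+\epsilon},\qquad V=\Big(\sum_l\nu_l^2g_l^2\Big)^{1/2}.$$
We apply $U$ coordinatewise to vectors. Without bias correction, Adam's direction is $U$ applied to the past loss gradients, multiplied by $-\sqrt n$ and padded with zeros.

**Lemma A.1.** *The map $U$ is odd, $|U|\le C_\beta$, and*
$$|U[g]-U[g']|\le\frac{1+C_\beta}{\epsilon}\sum_l\tau^l|g_l-g_l'|.$$
*Bias correction changes the direction at step $t$ by at most $C_\beta\tau^t/(1-\beta_1)$ per coordinate.*

*Proof.* The first bound follows from $V\ge\nu_l|g_l|$. Next,
$$\epsilon\,|U[g]-U[g']|\le\sum_l\mu_l|g_l-g'_l|+|U[g']|\,|V-V'|.$$
Now use $|V-V'|\le\sum_l\nu_l|g_l-g_l'|$ and $\mu_l,\nu_l\le\tau^l$. Finally, bias correction multiplies the direction by a factor between $\sqrt{1-\beta_2^t}$ and $1/(1-\beta_1^t)$. ∎

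To define the mean drift at a function $f$, draw one neuron. Independently draw a *history* of i.i.d. uniform inputs $\xi^{l,m}$, for $l\ge0$ and $m\in[B]$. Set
$$g_l=\frac1B\sum_{m=1}^B(c_f\,y\,G)(\xi^{l,m}),\qquad \mathcal D(f)(\xi)=\mathbb E\langle G(\xi),U[g]\rangle_r .$$
The product $\langle\cdot,\cdot\rangle_r$ weights the readout coordinate by $r$. Accordingly, $\mathcal D=\mathcal D_w+r\mathcal D_a$ splits into embedding and readout parts. By Lemma A.1, $\mathcal D$ is bounded and Lipschitz. Thus the equation $\dot F=\mathcal D(F)$ with $F(0)=f_0$ has a unique global solution, which is Lipschitz in time.

### A.2 The Wide-Network Limit

**Theorem A.2.** *Fix $S$ and all parameters other than $n$ and $\eta$. As $n\to\infty$ and $\eta\to0$ at any relative rate,*
$$\max_{t\le S/\eta}\|f_t-F(\eta t)\|_\infty\to0\quad\text{in probability.}$$

*Proof.* Constants $C$ do not depend on $n,\eta,t$. Let $G_j$ be the initial gradient of neuron $j$. Put $\Gamma_j=1+\max_\xi\|G_j(\xi)\|$, which has all moments, and $A=n^{-1}\sum_j\Gamma_j^2$, which is bounded in probability.

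*Kernel behavior.* By Lemma A.1, every neuron stays in a ball of radius $C/\sqrt n$ around its initialization. Let $\omega_j$ be the supremum of the change in its gradient over this ball and over all inputs. Then $\omega_j\le C$. Since $\phi'$ has only countably many discontinuities, dominated convergence gives $\mathbb E\omega_j^2\to0$.

Let $\hat U_{t,j}$ be the actual Adam direction. Integrating the gradient along one step gives
$$f_t(\xi)-f_{t-1}(\xi)=\frac\eta n\sum_j\big[\langle G_j(\xi),\hat U_{t,j}\rangle_r+O(\omega_j)\big].\tag{2}$$
These two facts are the Fixed Features and Linearization properties of Malladi et al.

*A reference process.* Extend the i.i.d. minibatches to times $t\le0$. Let $\bar U_{t,j}$ be $U$ applied to the batches at times $t,t-1,\dots$, with gradients $G_j$ and weights $c_{F(\eta(t-1))}$. Put $e_t=\max_{t'\le t}\|f_{t'}-F(\eta t')\|_\infty$.

At lag $l<t$, the actual and reference gradients differ by at most $\omega_j+C\Gamma_j(e_{t-1}+\eta l)$. At lag $l\ge t$, they differ by at most $\Gamma_j$. Lemma A.1 gives
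$$\|\hat U_{t,j}-\bar U_{t,j}\|\le C\omega_j+C\Gamma_j(e_{t-1}+\eta+\tau^t).\tag{3}$$

*Concentration.* Fix $\xi$ and let $X_{t,j}=\langle G_j(\xi),\bar U_{t,j}\rangle_r$. Its mean is $\mathcal D(F(\eta(t-1)))(\xi)$, and $|X_{t,j}|\le C\Gamma_j$.

Suppose $j\ne j'$ and $t>t'$. Replacing all lags $l\ge t-t'$ by zero changes $X_{t,j}$ by at most $C\Gamma_j^2\tau^{t-t'}$ and makes it independent of $X_{t',j'}$. So their covariance is at most $C\tau^{t-t'}$ in absolute value. All remaining covariances are at most $C$. Hence
$$Y_t=\frac\eta n\sum_{t'\le t}\sum_j(X_{t',j}-\mathbb EX_{t',j})$$
has variance at most $C(\eta+1/n)$. Also $|Y_t-Y_{t-1}|\le CA\eta$. Chebyshev's inequality on an arbitrarily fine fixed grid of $[0,S]$ now shows that $\max_t|Y_t|\to0$ in probability.

*Conclusion.* Sum (2) and use (3). The Riemann sum of $\mathcal D(F)$ is within $C\eta$ of its integral, and $\mathbb E\,\Gamma_j\omega_j\to0$. Therefore
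$$e_t\le o_{\mathbb P}(1)+CA\eta\sum_{t'<t}e_{t'}$$
uniformly in $t\le S/\eta$. Grönwall's inequality finishes the proof. ∎

### A.3 Rare Tokens

Let $H=2+\sum_{l\ge0}\min(1,L\tau^l/\epsilon)$. This is $O\big(\log(2+L/\epsilon)/(1-\beta_2)\big)$.

**Theorem A.3.** *For all $y$, $f$ and $\xi$,*
$$\Big|\mathcal D_w(f)(\xi)-B\,\mathbb E_{\xi'}\big[y(\xi')\mathcal K_{\Psi_{c_f(\xi')}}(\xi,\xi')\big]\Big|\le C_\beta L\,dH\,(B/M)^2 .$$

*Proof.* Condition on the neuron. Fix $i$, and let $g_l$ denote the coordinate $(i,\xi_i)$, so that $|g_l|\le L$. Call a history example a *hit* if its $i$th token is $\xi_i$. The $g_l$ are i.i.d., and each is nonzero with probability at most $B/M$.

Since $0\le V-\nu_l|g_l|\le\sum_{l'\ne l}\nu_{l'}|g_{l'}|$, we have
$$\Big|\frac{\mu_lg_l}{V+\epsilon}-\psi_l(g_l)\Big|=|\psi_l(g_l)|\frac{V-\nu_l|g_l|}{V+\epsilon}\le\frac{\mu_l}{\nu_l}\sum_{l'\ne l}\min\Big(1,\frac{L\tau^{l'}}\epsilon\Big)\mathbf 1\{g_lg_{l'}\ne0\}.$$
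Taking expectations and summing over $l$ gives $|\mathbb EU[g]-\mathbb E\psi(g_0)|\le C_\beta(H-2)(B/M)^2$.

Write $g_0=\sum_mx_m$ as a sum over its batch, and let $h$ count the hits in that batch. Then
$$\Big|\psi(g_0)-\sum_m\psi(x_m)\Big|\le C_\beta(h+1)\mathbf 1\{h\ge2\}\le3C_\beta\binom h2 .$$
The right side has mean at most $2C_\beta(B/M)^2$. Hence $|\mathbb EU[g]-B\,\mathbb E\psi(x_1)|\le C_\beta H(B/M)^2$.

Finally, $\psi(x_1)=y(\xi')\Psi_{c_f(\xi')}(G_{i,\xi_i}(\xi'))$, where $\xi'=\xi^{0,1}$. Multiply by $G_{i,\xi_i}(\xi)$, average over the neuron, and sum over $i$. ∎

### A.4 Parity Tasks

On a $k$-token parity the drift has order $M^{-k}$, so Theorem A.3 is too coarse. We show that the error cancels to higher order as well. For $k\le d$, define
$$\lambda_k(\Psi)=\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}{j}J_\Psi\Big(\frac{j+1}d\Big).$$

**Theorem A.4.** *Let $y=y_k$, $\gamma\in\mathbb R$ and $c=1/(1+e^\gamma)$. Then $\mathcal D_w(\gamma y)=\Lambda_w(\gamma)y$ and $\mathcal D_a(\gamma y)=\Lambda_a(\gamma)y$ for scalars satisfying, uniformly in $\gamma$,*
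$$M^k\Lambda_w(\gamma)=Bk\,\lambda_k(\Psi_c)+O(1/M),\qquad M^k|\Lambda_a(\gamma)|\le C\binom dk^{-1}+O(1/M).$$
*The constant $C$ is independent of $d$ and $M$. The constants in $O(\cdot)$ may depend on $d$.*

*Proof.* *Symmetry.* At each position, apply a permutation of the vocabulary that either preserves or reverses $s$. These maps act transitively on inputs, preserve the laws of the neuron and the history, and multiply $y$ by a constant sign. Since $U$ is odd, they multiply both drifts by that same sign. So $y\mathcal D_w$ and $y\mathcal D_a$ are constant, and we may compute them by averaging over a uniform $\xi$.

*Telescoping.* For one coordinate, write $U[g]=\sum_l\delta_l$, where
$$\delta_l=U[g_0,\dots,g_l,0,\dots]-U[g_0,\dots,g_{l-1},0,\dots].$$
Lemma A.1 gives $|\delta_l|\le C\tau^l|g_l|$. This increment involves only the first $R=B(l+1)$ history examples. Each error below is at most $\tau^l$ times a polynomial in $R$, so it can be summed over $l$.

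*Cancellation.* Let $I\subseteq[k]$. Condition on the history and on the tokens of $\xi$ outside $I$. Let $E_i$ integrate out the block $w_{i,\cdot}$, and let $\Pi=\prod_{i\in I}(1-E_i)$, an orthogonal projection.

Let $X$ be a function of the neuron that does not involve $\xi_I$. Suppose that for each $i\in I$ it depends on $w_{i,x}$ only for $x$ in a set $A_i$. Then for $\phi_*\in\{\phi,\phi'\}$,
$$\mathbb E\big[y(\xi)\phi_*(u(\xi))X\big]=M^{-|I|}\sum_{\xi_I\in\prod_{i\in I}A_i}y(\xi)\,\mathbb E\big[X\,\Pi\phi_*(u(\xi))\big].\tag{4}$$
To see this, expand the identity $\prod_{i\in I}(E_i+(1-E_i))$ applied to $\phi_*(u(\xi))$. A term with a factor $E_i$ does not depend on $\xi_i$, so it cancels because $\sum_xs(x)=0$. The remaining term $\Pi\phi_*(u(\xi))$ has mean zero in each $w_{i,\xi_i}$ with $i\in I$. It is therefore orthogonal to $X$ unless $\xi_i\in A_i$ for all $i\in I$. This proves (4). Each summand is at most $\|X\|_2\|\phi_*(u)\|_2$ in absolute value.

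*Embeddings.* For the coordinate $(i,\xi_i)$, apply (4) with $I=[k]\setminus\{i\}$, $\phi_*=\phi'$ and $X=a\delta_l$. Let $h$ count the hits among the $R$ examples. Only hits affect $X$, so each set of tokens in (4) has size at most $h$. Thus (4) is at most $C\tau^lh^kM^{-|I|}$ in absolute value.

We have $\Pr(h\ge1)\le R/M$ and $\Pr(h\ge2)\le R^2/M^2$. Each of the following therefore contributes $O(M^{-k-1})$ in total:

- the positions $i>k$, for which $|I|=k$;
- the event $h\ge2$, for $i\le k$;
- the event that a single hit agrees with $\xi$ at some position beyond $k$, for $i\le k$, since its probability is at most $Rd/M^2$.

In the remaining case, $i\le k$ and there is one hit $\xi'$. It must occur at lag $l$, since otherwise $\delta_l=0$. This case has probability $(B/M)(1-1/M)^{R-1+d-k}$, and in it
$$X=y(\xi')\,\psi_l\big(c\,\phi'(u(\xi'))/B\big).$$
The sum in (4) then has one term, in which $\xi$ and $\xi'$ agree exactly on $[k]$. In particular, $y(\xi)y(\xi')=1$.

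Expand $\Pi$. Integrating out a block amounts to replacing one shared embedding by an independent copy, which lowers the correlation by $1/d$. So the term equals $\lambda_k(\psi_l(c\,\cdot/B))$, which is $O(\tau^l)$. Summing over $l$ and over $i\le k$ proves the first estimate.

*Readout.* Apply (4) with $I=[k]$, $\phi_*=\phi$ and $X=\delta_l$. There are at most $R^k$ terms. We have $\|X\|_2\|\phi(u)\|_2\le C\tau^l$, with $C$ independent of $d$ and $M$. The probability that two of the $R$ examples share a token at some position is at most $dR^2/M$, so that event contributes $O(M^{-k-1})$.

Otherwise, consider the Hoeffding decomposition with respect to the $d$ independent blocks $w_{i,\cdot}$. Up to sign, a term in (4) is the inner product of the $[k]$-components of $X$ and $\phi(u(\xi))$. Each of these two functions becomes symmetric in the blocks after its own relabeling of the tokens within blocks. Hence its $\binom dk$ orthogonal components of order $k$ have equal norms. The term is thus at most $C\tau^l/\binom dk$. Summing over terms and over $l$ proves the second estimate. ∎

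## B Classification of Activations

### B.1 Parity Eigenvalues

Let $W_{q,k}$ count the maps $[q]\to[k]$ whose image contains $\{2,\dots,k\}$.

**Lemma B.1.** *Let $\Psi$ be odd and measurable, with $\Psi\circ\phi'$ bounded.*

1. *$\lambda_k(\Psi)=\sum_q\alpha_qW_{q,k}d^{-q}$, and $d^{k-1}\lambda_k(\Psi)\to P_{k-1}Q_{k-1}$ as $d\to\infty$.*
2. *The parity $y_k$ is an eigenvector of the matrix $\mathcal K_\Psi$, with eigenvalue $M^{d-k}(k\lambda_k(\Psi)+O(1/M))$. The error is zero if $d=k$.*
3. *For fixed $b,\sigma$, we have $\mathcal K_\Psi\succeq0$ for all $d,M$ if and only if $P_qQ_q\ge0$ for all $q$.*

*Proof.* (1) Inclusion–exclusion gives $W_{q,k}=\sum_j(-1)^{k-1-j}\binom{k-1}j(j+1)^q$. This vanishes for $q<k-1$, equals $(k-1)!$ for $q=k-1$, and is always at most $k^q$. Both claims follow.

(2) For any function $\zeta$ on $\{0,1\}$,
$$\mathbb E_{\xi_i'}\big[s(\xi_i')\,\zeta(\mathbf 1\{\xi_i'=\xi_i\})\big]=s(\xi_i)\,(\zeta(1)-\zeta(0))/M .$$
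Apply this at positions $1,\dots,k$. The eigenvalue is $M^{d-k}$ times the mean of the $k$th forward difference of $j\mapsto jJ_\Psi(j/d)$, evaluated at a $\mathrm{Binomial}(d-k,1/M)$ point. At $0$, this difference equals $k\lambda_k(\Psi)$.

(3) The kernel $N(\xi,\xi')$ is a Gram matrix, so sufficiency follows from equation (1) and the Schur product theorem. Necessity follows from parts 1 and 2 by taking $d$ and then $M$ large. ∎

### B.2 Zero Crossings

Let $p$ be the standard Gaussian density. For a finite signed measure $\mathfrak m$, define
$$T_q^\sigma\mathfrak m(x)=\int p^{(q)}(x+u/\sigma)\,d\mathfrak m(u).$$
This function is real analytic in $x$.

**Lemma B.2.** *Let $\mathfrak m_1\ne0$ and $\mathfrak m_2$ be signed measures whose total variations have a finite exponential moment. Suppose $T_q^\sigma\mathfrak m_1\cdot T_q^\sigma\mathfrak m_2\ge0$ everywhere, for all $q\ge0$ and $\sigma>0$. Then $\mathfrak m_2$ is a multiple of $\mathfrak m_1$.*

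*Proof.* A nonzero measure $\mathfrak m$ with an exponential moment has a nonzero moment, because its Fourier transform is analytic in a strip. Call the least such degree $j$ its *order*. Taylor's theorem gives
$$\sigma^jT_q^\sigma\mathfrak m\ \longrightarrow\ \frac{\int u^j\,d\mathfrak m}{j!}\,p^{(q+j)}\qquad\text{uniformly as }\sigma\to\infty.\tag{5}$$

Let $j$ be the order of $\mathfrak m_1$, and suppose the conclusion fails. Choose $\kappa$ so that $\mathfrak m_3=\mathfrak m_2-\kappa\mathfrak m_1$ has zero $j$th moment. Then $\mathfrak m_3\ne0$, and its order $j'$ differs from $j$.

Fix $q$ and put $m=q+j$. The zeros of $p^{(m)}$ are the $m$ simple real zeros of $\mathrm{He}_m$. Let $x_*$ be one of them. By (5) and analyticity, for large $\sigma$ the function $T_q^\sigma\mathfrak m_1$ changes sign at a point $x_\sigma$, with $x_\sigma\to x_*$. The hypothesis and continuity force $T_q^\sigma\mathfrak m_2(x_\sigma)=0$. Hence $T_q^\sigma\mathfrak m_3(x_\sigma)=0$, and (5) applied to $\mathfrak m_3$ gives $\mathrm{He}_{q+j'}(x_*)=0$.

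So $\mathrm{He}_{q+j'}$ vanishes at all $m$ zeros of $\mathrm{He}_m$. If $j'<j$, this is impossible by degree. If $e=j'-j>0$ and $m\ge1$, the three-term recurrence gives
$$\mathrm{He}_{m+e}=R_1\mathrm{He}_m+R_2\mathrm{He}_{m-1},$$
where $R_2$ has degree $e-1$ and leading coefficient $-m$. Consecutive Hermite polynomials have no common zero, so $R_2$ has $m$ zeros. Taking $q\ge e$ gives a contradiction. ∎

### B.3 Proofs of the Classification

**Theorem B.3.** *Let $\phi$ satisfy Assumption 3.1 and let $\Psi$ be a soft sign. Then $\mathcal K_\Psi\succeq0$ for all $b,\sigma,d,M$ if and only if $\phi$ is safe. If $\phi$ is safe, then also $\lambda_k(\Psi)>0$ for all $b$, $\sigma$ and $k\le d$.*

*Proof.* *Necessity.* Let $\mathfrak m_1=d\phi'$ and $\mathfrak m_2=d(\Psi\circ\phi')$. Both have exponential moments, since $\Psi$ is Lipschitz. Integration by parts gives
$$P_{q+1}=(-1)^qT_q^\sigma\mathfrak m_1(-b/\sigma),\qquad Q_{q+1}=(-1)^qT_q^\sigma\mathfrak m_2(-b/\sigma).$$
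By Lemmas B.1 and B.2 and right-continuity, there are constants $\kappa_0,\kappa_1$ with
$$\Psi(\phi'(u))=\kappa_0+\kappa_1\phi'(u)\quad\text{for all }u.\tag{6}$$

Suppose $\phi'\ge0$ everywhere. A line meets a strictly concave graph at most twice, so $\phi'$ takes exactly two values. The case $\phi'\le0$ is symmetric.

Otherwise, $\phi'$ is positive on one interval and negative on another. For small $\sigma$, the continuous function $b\mapsto P_0$ then takes every value near $0$. Since $P_0Q_0=P_0(\kappa_0+\kappa_1P_0)\ge0$, we must have $\kappa_0=0$. Every nonzero slope $g$ now satisfies $\Psi(g)/g=\kappa_1$. This ratio is strictly decreasing in $|g|$, so all nonzero slopes have the same modulus.

*Sufficiency.* A safe activation satisfies (6) with $\kappa_1>0$. Hence $P_qQ_q=\kappa_1P_q^2$ for $q\ge1$. We also have $P_0Q_0\ge0$, because either $\phi'$ never changes sign or $\kappa_0=0$. Lemma B.1 gives $\mathcal K_\Psi\succeq0$.

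Finally, $\phi'$ is bounded and nonconstant, so it is not a polynomial and infinitely many $P_q$ are nonzero. Since $W_{q,k}>0$ for $q\ge k-1$, we get $\lambda_k(\Psi)>0$. ∎

**Theorem B.4.** *Fix $\beta_1,\beta_2,\epsilon,B$, and let $f_0=0$.*

1. *Let $\phi$ be safe and $r=0$. For every $b$, $\sigma$ and $k\le d$, and all sufficiently large $M$, Adam learns $y_k$ at every time $S>0$.*
2. *Let $\phi$ be unsafe. There exist $b,\sigma,k$ such that for every $r\ge0$, all $d\ge d_0(r)$ and all $M\ge M_0(r,d)$, Adam anti-learns $y_k$ at every time $S>0$.*

*Proof.* By Theorem A.4, $F(S)=\gamma(S)y_k$, where $\dot\gamma=\Lambda(\gamma)$, $\gamma(0)=0$ and $\Lambda=\Lambda_w+r\Lambda_a$. A nonconstant solution of a scalar autonomous Lipschitz equation is strictly monotone. By Theorem A.2, it therefore suffices to find the sign of $\Lambda(0)$.

In case 1, $M^k\Lambda(0)\to Bk\lambda_k(\Psi_{1/2})$, which is positive by Theorem B.3.

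In case 2, apply Theorem B.3 and Lemma B.1 to $\Psi_{1/2}$. They give $b,\sigma,k$ with $P_{k-1}Q_{k-1}<0$. As $d\to\infty$,
$$\limsup_{M\to\infty}M^k\Lambda(0)\le Bk\,d^{1-k}\big(P_{k-1}Q_{k-1}+o(1)\big)+rC\binom dk^{-1}.$$
The last term is $O(d^{-k})$, so the right side is negative for large $d$. ∎

**Remark B.5 (Exact sign).** Suppose $\operatorname{sign}\phi'$ is a step function with finitely many steps. Then $\mathcal K_{\operatorname{sign}}$ is always positive semidefinite if and only if $\operatorname{sign}\phi'$ is almost everywhere constant or the slopes lie in $\{-g,0,g\}$.

Indeed, in the constant case $\mathcal K_{\operatorname{sign}}=|P_0|N$, whose range contains only additive functions of the tokens. Slopes in $\{-g,0,g\}$ give a positive multiple of the NTK. Conversely, if the sign is not constant, positivity and Lemma B.2 give (6) almost everywhere. Then $\kappa_0=0$, either because $\phi'$ vanishes on an interval or by the argument with $P_0$ above. So all nonzero slopes have the same modulus.

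## C Computations for GELU

For GELU, $\phi'(u)=\Phi(u)+up(u)$ and $\phi''=(2-u^2)p=p-p''$. Evaluating $\phi'$ at its critical points $\pm\sqrt2$ shows that $-0.13<\phi'<1.13$. The sign pattern of $\phi''$ shows that $\phi'$ has a single zero $u_0$. Since $\phi'(-0.76)<0<\phi'(-0.75)$, we have $u_0\in(-0.76,-0.75)$. Thus $\operatorname{sign}\phi'(u)=\operatorname{sign}(u-u_0)$.

**Lemma C.1.** *Let $\sigma=1$.*

1. *If $b=-1$ and $d\ge32$, then $J_{\operatorname{sign}}(1/d)<-0.004$.*
2. *If $b=0$ and $d\ge6$, then $\lambda_6(\operatorname{sign})<0$.*

*Proof.* Let $p_2=p*p$ be the density of $\mathcal N(0,2)$.

(1) Gaussian convolution gives $P_0=\Phi(-1/\sqrt2)-p_2(1)/2>0.129$. Also,
$$Q_0=1-2\Phi(u_0+1)<1-2\Phi(0.24)<-0.189 .$$
By Cauchy–Schwarz, $\sum_{q\ge1}|\alpha_q|$ is at most the standard deviation of $\phi'(u)$. That is at most $0.63$, half the length of an interval containing its range. Hence $J_{\operatorname{sign}}(1/d)<-0.0243+0.63/32<-0.004$.

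(2) The function $\phi'-\frac12$ is odd, so $P_q=0$ for even $q\ge2$. Gaussian integration by parts gives
$$P_{2j+1}=p_2^{(2j)}(0)-p_2^{(2j+2)}(0)=\frac{(-1)^j(2j-1)!!\,(2j+3)}{2^{j+2}\sqrt\pi},\qquad Q_{2j+1}=2p(u_0)\mathrm{He}_{2j}(u_0).$$
Therefore
$$\alpha_{2j+1}=\frac{p(u_0)}{2\sqrt\pi}\cdot\frac{2j+3}{2j+1}\,2^{-j}\ell_j,\qquad \ell_j=\frac{(-1)^j\mathrm{He}_{2j}(u_0)}{2^jj!}.$$
We need three facts about $\ell_j$.

*Size.* The Fourier representation of $p$ gives $|p^{(2j)}(u_0)|\le|p^{(2j)}(0)|$. So $|\ell_j|\le e^{u_0^2/2}<1.34$.

*First terms.* Put $z=u_0^2\in(0.5625,0.5776)$. Then $\ell_2=(z^2-6z+3)/8<0$ and $\ell_3=-(z^3-15z^2+45z-15)/48<-0.119$.

*Negativity for $3\le j\le15$.* The function $Y(x)=(-1)^je^{-x^2/4}\mathrm{He}_{2j}(x)$ is even and positive at $0$. It solves
$$Y''+\big(2j+\tfrac12-\tfrac{x^2}4\big)Y=0 .$$
The coefficient of $Y$ is always at most $2j+\frac12$, and it exceeds $2j$ on $[-1,1]$. By Sturm comparison, the first positive zero of $Y$ is at most $\pi/(2\sqrt{2j})<0.65$. The second is at least $3\pi/(2\sqrt{2j+1/2})>0.85$. The zeros are simple, so $Y(u_0)<0$ and $\ell_j<0$.

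Now apply Lemma B.1(1), in which the terms with $q<5$ vanish. Keep the term $j=3$, for which $W_{7,6}=31920$, and discard the other negative terms with $j\le15$. For the tail, use $W_{q,6}d^{7-q}\le6^7$ when $q\ge7$. This gives
$$\frac{2\sqrt\pi}{p(u_0)}\,d^7\lambda_6(\operatorname{sign})\le-\frac9{56}(0.119)(31920)+6^7\sum_{j\ge16}2\cdot2^{-j}<-610+18<0 .\qquad∎$$

**Theorem C.2.** *Let $\phi$ be GELU, $\sigma=1$ and $r=0$. Fix $\beta_1,\beta_2,B,d$ and $\gamma\ge0$. There is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and assume one of these cases.*

1. *$b=-1$, $d\ge32$, $y(\xi)=\operatorname{sign}\sum_{i\le k}s(\xi_i)$ for an odd $k\le d$, $\|f_0\|_\infty\le\gamma$, and $M\ge5000\,d^{3/2}(d+BH)$.*
2. *$b=0$, $d\ge6$, $y=y_6$, $f_0=\gamma y$, and $M$ is sufficiently large.*

*Then for some $\varrho>0$,*
$$y(\xi)F(S)(\xi)\le\gamma-\varrho S\qquad\text{for all }\xi\text{ and all }S\ge0 .$$
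*In particular, Adam anti-learns $y$ at every time $S>\gamma/\varrho$.*

*Proof.* Put $c_0=1/(1+e^{\gamma+1})$ and
$$\Delta=\mathbb E\big|\operatorname{sign}\phi'(u)-\Psi_{c_0}(\phi'(u))/C_\beta\big|,\qquad u\sim\mathcal N(b,1).$$
Dominated convergence gives $\Delta\to0$ as $\epsilon\to0$. Since $|\Psi_c|$ increases with $c$ and is at most $C_\beta$,
$$|J_{\Psi_c}-C_\beta J_{\operatorname{sign}}|\le C_\beta L\Delta\qquad\text{for all }c\ge c_0.\tag{7}$$

*Case 1.* Fix $\xi$, and let $N$ count its agreements with a uniform $\xi'$. Then $\mathbb EN=d/M$ and $\mathbb E[N\mathbf 1\{N\ge2\}]\le d^2/M^2$. Conditioning on one agreement at a time gives
$$\mathbb E[y(\xi')N]=\frac{\iota}M\sum_{i\le k}s(\xi_i),\qquad \iota=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{2\sqrt d}.$$
We also have $y(\xi)\sum_{i\le k}s(\xi_i)\ge1$ and $|J_{\operatorname{sign}}|\le L$. Lemma C.1 therefore yields
$$y(\xi)\,\mathbb E\big[y(\xi')\mathcal K_{\operatorname{sign}}(\xi,\xi')\big]\le-\frac{0.002}{M\sqrt d}+\frac{2Ld^2}{M^2}.$$

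Choose $\epsilon_0$ so that $Ld\Delta\le0.0005/\sqrt d$. If all margins of $f$ are at most $\gamma+1$, then $c_f\ge c_0$. Theorem A.3, equation (7) and $L<1.13$ then give
$$\frac{y(\xi)\mathcal D(f)(\xi)}{BC_\beta}\le-\frac{0.002}{M\sqrt d}+\frac{Ld\Delta}M+\frac{Ld(2d+BH)}{M^2}\le-\frac{0.001}{M\sqrt d}.$$
The margins start at most $\gamma$, and all of them decrease while none exceeds $\gamma+1$. So they never reach $\gamma+1$, and the bound holds with $\varrho=BC_\beta/(1000M\sqrt d)$.

*Case 2.* By (7), $\lambda_6(\Psi_c)\le C_\beta\big(\lambda_6(\operatorname{sign})+32L\Delta\big)$ for all $c\ge c_0$. By Lemma C.1, this is negative for small $\epsilon$. For large $M$, Theorem A.4 then gives $\varrho>0$ such that $\Lambda_w(\gamma')\le-\varrho$ for every $\gamma'\le\gamma+1$. The solution $F$ remains a multiple of $y$, so the bound follows.

In both cases, Theorem A.2 transfers the conclusion from $F$ to Adam. ∎
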